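# The Complexity of Topological Inference in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** A closed submanifold of $\mathbb R^k$ of bounded dimension, reach at least 1 and volume at most $V$ is sampled with a density within a factor 2 of uniform. Every coordinate is perturbed by Gaussian noise of known variance $\sigma^2$. We recover its homotopy type, homology and dimension with $V^{O(1+\sigma^2\log V)}$ samples and real arithmetic operations, up to a factor polynomial in $k$ and in the logarithm of a bound on its radius. If $k\ge\log V$, $\sigma\le\log V$ and disconnected manifolds are allowed, this exponent is optimal for homology up to a constant factor. For dimension, when $\sigma^2\log V$ is large, it is optimal up to a factor $O(\log^2(\sigma^2\log V))$. Both problems therefore cease to be polynomial at the noise level $\sigma\asymp1/\sqrt{\log V}$.

**Keywords** Sample complexity · Topological inference · Reach · Deconvolution · Gaussian mixtures

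How much noise can topological inference tolerate? Suppose that the space underlying a data set is a submanifold of $\mathbb R^k$ of reach 1, so that every point at distance less than 1 from it has a unique nearest point on it. Without noise, roughly as many samples as its volume $V$ determine its homology [9]. But noise of size $\sigma$ in each coordinate moves a point by about $\sigma\sqrt k$. For high dimensional data, no sample will be near the manifold.

Weinberger [13] studied lower bounds for such problems that hold for every algorithm. He suggested that noise of fixed variance changes the difficulty of even the simplest one, finding the dimension. He also singled out volume as the quantity to examine before applying geometric methods. Here we determine how noise and volume interact.

Earlier work largely assumes small noise or keeps the geometry fixed. The Gaussian guarantees of [1, 10] require $\sigma\sqrt k$ to be small compared with the reach. In [4] a preliminary projection replaces $k$ by a quantity of the order of $V$. Arbitrary noise is treated by deconvolution in [6], with $k$ fixed, and in [5] for manifolds that lie on the boundary of their convex hull in a quantitative sense.

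More is known in dimension zero, where the data are a mixture of $K$ spherical Gaussians. Regev and Vijayaraghavan [12] showed that separation of order $\sigma\sqrt{\log K}$ is the threshold for polynomial sample complexity; see [11] for low ambient dimension. Liu and Li [7] gave a polynomial time algorithm at separation $\sigma(\log K)^{1/2+c}$. Diakonikolas and Kane [2] reached the threshold when all distances between the means are comparable. A manifold has distances at every scale and need not break into separated clusters, so these results do not apply to it. We do use their method of compressing moment tensors. The additional idea is to use the compressed tensors to simulate band-limited radial cutoffs, which lets us look at one small piece of the space at a time.

The theorems are in Sect. 1 and their proofs in Sect. 2. Section 3 describes their scope and what remains open.

## 1 Statement of Results

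A *sample* from a probability measure $\mu$ on $\mathbb R^k$ is $Y=X+\sigma Z$, where $X$ has law $\mu$, $Z$ is an independent standard Gaussian vector, and $\sigma$ is known. A procedure solves a problem if it is correct with probability at least $2/3$ on each instance.

Let $\mathcal M(d,k,V)$ consist of the following pairs $(M,\mu)$. The set $M\subset\mathbb R^k$ is a closed smooth submanifold, not necessarily connected, of dimension between 1 and $d$, reach at least 1 and volume at most $V$. The measure $\mu$ has density in $[1/2,2]$ with respect to normalized volume on $M$. Constants may depend on $d$. Throughout,
$$u=\sigma^2\log V .$$

### 1.1 Problem 1: Dimension

It is asserted in [13, Sect. 1.1] that, for fixed $\sigma$, exponentially many samples are needed to tell the unit sphere $S^n$ from an equator. That example is in fact easy. The second moment matrix of $Y$ is $(\sigma^2+\frac1{n+1})I$ for the sphere, and has the eigenvalue $\sigma^2$ for an equator. Its empirical version from $s$ samples has mean square Frobenius error $O(n^2/s)$, so $O(n^4)$ samples suffice. Other examples, however, are harder than exponential.

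**Theorem 1.1** *Fix $d\ge2$, and consider deciding whether $M$ has dimension $d-1$ or $d$.*

(a) *For fixed $\sigma>0$ and all large $k$, at least $k^{k/3}$ samples are needed, even for the members of $\mathcal M(d,k,10^{7k})$ that lie in the ball of radius $10^7$.*

(b) *There are $c,u_0>0$ such that, if $V$ is large, $k\ge\log V$, $\sigma\le\log V$ and $u\ge u_0$, then at least $V^{cu/\log^2u}$ samples are needed on $\mathcal M(d,k,V)$.*

### 1.2 Problem 2: Topological Type

**Theorem 1.2** *Fix $d\ge1$. There is $c>0$ such that, if $V$ is large, $k\ge\log V$ and $\sigma\le\log V$, then at least $V^{c(1+u)}$ samples are needed to count the components of a $d$-dimensional member of $\mathcal M(d,k,V)$. The same bound therefore holds for homology and for homotopy type.*

The examples in Theorems 1.1(b) and 1.2 lie in the ball of radius $V$.

### 1.3 Problem 3: Reconstruction

Our main result is the matching algorithm. We count operations in exact real arithmetic, with access to Gaussian random numbers, and allow a symmetric matrix to be diagonalized at polynomial cost. No smoothness is required.

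**Theorem 1.3** *Let $d\ge0$ and $V,D\ge3$. Suppose that the support $S$ of $\mu$ lies in the ball of radius $D$ about the origin of $\mathbb R^k$, and that*
$$\mu(B(x,r))\ge r^d/V\qquad(x\in S,\ 0<r\le1).\tag{1}$$
*Given $d,V,D,\sigma$, one can find a set of $O(V)$ points within Hausdorff distance 1 of $S$, using*
$$(k\log D)^{C}\;V^{C(1+\sigma^2\log V)}\tag{2}$$
*samples and operations, where $C=C(d)$.*

**Corollary 1.4** *For members of $\mathcal M(d,k,V)$ in the ball of radius $D$, one can find, within a bound of the form (2), a finite union of balls that deformation retracts to $M$, the homology of $M$, and its dimension.*

Take $D=V$ and $\log V\le k\le V^{O(1)}$. For $\sigma\le\log V$, the sample complexity and the computational complexity of finding homology are then both
$$V^{\Theta(1+\sigma^2\log V)} .$$
In particular, noise of any fixed positive variance makes the problem quasi-polynomial and not polynomial. Since one can always add noise, we also obtain the threshold.

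**Corollary 1.5** *Let $d\ge2$, $V\to\infty$, $D=V$ and $\log V\le k\le V^{O(1)}$. If $\sigma^2\log V$ is bounded, then dimension and homology can be found with polynomially many samples and operations. If it is unbounded, neither can be found from polynomially many samples.*

**Remark 1.6** For $d=0$, Theorem 1.3 concerns spherical Gaussian mixtures with weights at least $1/V$. Suppose that the means are $\Delta$-separated, with $\Delta\ge c\,\sigma\sqrt{\log V}$ for any fixed $c>0$. After rescaling, the theorem locates all of them to within $\Delta/10$ in time polynomial in $k$, $V$ and $\log(3+D/\Delta)$. This is the optimal order of separation from [12], without the comparability hypothesis of [2].

## 2 Proofs

Tensors carry the Euclidean norm, and $\gamma$ is standard Gaussian measure. Both lower bounds use the standard comparison of moments (cf. [14]).

**Lemma 2.1** *Let $\mu_0,\mu_1$ be probability measures on the ball of radius $R$ whose moments agree through degree $m$. If $\theta=eR^2/(\sigma^2(m+1))\le1/2$, then at least $\frac15\theta^{-(m+1)/2}$ samples are needed to tell them apart.*

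*Proof* The density of $Y/\sigma$ with respect to $\gamma$ is $f_i(y)=\int e^{\langle x,y\rangle/\sigma-|x|^2/2\sigma^2}d\mu_i(x)$. With $\Delta=\mu_0-\mu_1$,
$$\int(f_0-f_1)^2d\gamma=\iint e^{\langle x,x'\rangle/\sigma^2}d\Delta\,d\Delta=\sum_{j>m}\frac{|\int x^{\otimes j}d\Delta|^2}{\sigma^{2j}j!}\le8\theta^{m+1}.$$
The total variation distance for one sample is thus at most $\sqrt2\,\theta^{(m+1)/2}$. This distance is subadditive over samples, and a test requires it to reach $1/3$. ∎

### 2.1 Dimension

We construct manifolds of different dimensions that imitate the same large sphere.

**Proposition 2.2** *Let $n$ be large, $10^7\le R\le e^n$, $m=\lfloor10^{-7}nR\rfloor$ and $1\le d'<n$. Let $\lambda$ be uniform probability measure on the sphere of radius $R$ in $\mathbb R^{n+1}$. Some $d'$-dimensional $(M,\mu)\in\mathcal M(d',n+1,R^n)$ lies on this sphere and has the same moments as $\lambda$ through degree $m$.*

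*Proof* Let $K_j$ be the reproducing kernel, in $L^2(\lambda)$, of the polynomials of degree at most $j$. This space has dimension $b_j=\binom{j+n}n+\binom{j+n-1}n$, and $|K_j(x,y)|\le K_j(x,x)=b_j$. Put $L_j=K_{2j}K_j/b_j$. This symmetric kernel has degree $3j$ in each variable and reproduces polynomials of degree at most $j$. Moreover
$$|L_j|\le b_{2j},\qquad\int|L_j(x,y)|\,d\lambda(x)\le\sqrt{b_{2j}/b_j}\le2^n .$$
Set $L=L_{4m}$, $Q=b_{8m}$, $N=\lfloor(R/1000)^n\rfloor$ and $\epsilon=2^{-n}/100$. Since $m\ge n$, we have $Q\le2(9em/n)^n\le100^{-n}N$.

Take $N$ independent, uniformly random rotations of a round unit $d'$-sphere lying on the large sphere. Let $\lambda_i$ be their uniform probability measures. Say that two spheres *collide* if their distance is less than 2. A random sphere collides with a given one with probability at most $\beta=(6/R)^n$, since marked points on the two must then be within distance 6.

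Delete every sphere that collides with an earlier one, and let $M$ be the union of the rest. Its reach is at least 1 and its volume is at most $R^n$. Put $\mu'=N^{-1}\sum_{\text{kept}}\lambda_i$. We claim that, with positive probability,
$$\sup_y\Big|\int L(x,y)\,d\mu'(x)-1\Big|\le2\epsilon.\tag{3}$$

Fix $y$. The variables $\int L(x,y)\,d\lambda_i(x)$ have mean 1, absolute value at most $Q$ and second moment at most $2^nQ$. By Bernstein's inequality their average is within $\epsilon/2$ of 1, except with probability $2e^{-2^n}$.

To control the deletions, recall that variables $B_i\in[0,b]$, revealed in sequence, satisfy
$$\sum B_i\le2\sum\mathbb E[B_i\mid\text{past}]+bt\tag{4}$$
except with probability $e^{-t}$. (This follows from $e^x\le1+2x$ on $[0,1]$.) Let $A_i=\int|L(x,y)|\,d\lambda_i(x)$. Let $B_i=A_i$ if the $i$th sphere is deleted, and $B_i=0$ otherwise. Let $C_j$ be the expectation, over a fresh random sphere, of its value of $A$ times the indicator that it collides with the $j$th sphere. Then $\mathbb E[B_i\mid\text{past}]\le\sum_jC_j$.

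The $C_j$ are independent, at most $Q\beta$, and of mean at most $2^n\beta$. Two applications of (4) with $t=2^n$ give $\sum C_j\le2^{n+2}N\beta$ and
$$N^{-1}\sum B_i\le2^{n+3}N\beta+2^nQ/N\le\epsilon/2 .$$
So the error in (3) at $y$ is at most $\epsilon$, except with probability $4e^{-2^n}$.

This error is a polynomial in $y$ of degree at most $12m$. By the derivative bound for trigonometric polynomials, its supremum is at most twice its maximum on a net of angular mesh $1/(24m)$. Such a net has $e^{O(n^2)}$ points, and (3) follows by a union bound.

We now pass to an exact quadrature by duality, as in [8]. By (3), every polynomial $f$ of degree at most $4m$ satisfies
$$\Big|\int f\,d(\mu'-\lambda)\Big|\le2\epsilon\|f\|_{L^1(\lambda)}.\tag{5}$$
For $p$ of degree at most $m$, let $q(x)=\int L_m(x,y)\operatorname{sign}p(y)\,d\lambda(y)$. Then $|q|\le2^n$ and $\int pq\,d\lambda=\|p\|_{L^1(\lambda)}$. Applying (5) to $pq$ gives $2^n\int|p|\,d\mu'\ge\frac{49}{50}\|p\|_{L^1(\lambda)}$. Applying it next to $p$ gives
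$$\Big|\int p\,d(\lambda-\mu')\Big|\le\frac1{49}\int|p|\,d\mu' .$$
By the Hahn–Banach theorem there is a function $\psi$ with $|\psi|\le1/49$ such that $\mu=(1+\psi)\mu'$ has the moments of $\lambda$ through degree $m$. In particular $\mu$ is a probability measure, and its density lies in $[1/2,2]$. ∎

*Proof of Theorem 1.1* Apply Lemma 2.1 to the measures obtained with $d'=d-1$ and $d'=d$.

For (a), take $n=k-1$ and $R=10^7$. Then $m+1=k$, and the lower bound is $\frac15(\sigma^2k/(10^{14}e))^{k/2}$.

For (b), take $n=\lfloor\log V/\log u\rfloor$ and $R=10^{-8}\sigma^2n$. For large $u_0$ and $V$ we have $n<k$ and $10^7\le R\le u\le\log^3V\le e^n$. Also $R^n\le V$ and $\theta\le e/10$. Finally, $m+1\ge10^{-15}\sigma^2n^2$, which is at least a constant times $u\log V/\log^2u$. ∎

### 2.2 Topological Type

We hide a circle at the center of a star with many rays. First let $d=1$, and suppose that $R=10^{-5}u\ge24$. Put
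$$m=\lfloor R\log V/1000\rfloor,\qquad J=[-R,-12]\cup[12,R].$$
Both $R$ and $m$ are bounded by powers of $\log V$.

Let $p$ be a polynomial in one variable of degree at most $m$. Its even part is a polynomial in $t^2$, so the extremal property of Chebyshev polynomials gives
$$|p(0)|\le\Big(\frac{R+12}{R-12}\Big)^{m/2}\sup_J|p|\le V^{0.024}\sup_J|p| .$$
Expansion in Legendre polynomials on each interval gives $\sup_J|p|\le(m+1)^2\int_J|p|$. Hence there is a function $\psi$ on $J$ with
$$\int_Jp\,\psi=p(0)\quad(\deg p\le m),\qquad|\psi|\le(m+1)^2V^{0.024}.\tag{6}$$

Let $N$ be a multiple of $m+1$ between $V^{1/20}/2$ and $V^{1/20}$, and let $k'=\lfloor\log V\rfloor-d-2$. Choose unit vectors $v_1,\dots,v_N\in\mathbb R^{k'}$ with $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$. Random vectors will do, as each pair fails with probability at most $2e^{-k'/8}$.

Let $\Gamma$ be the unit circle in the first factor of $\mathbb R^2\times\mathbb R^{k'}$. Let $x_1,\dots,x_N$ run equally often through $m+1$ equally spaced points of $\Gamma$. For every polynomial $p$ of degree at most $m$ on the ambient space,
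$$\int_\Gamma p=\frac{2\pi}N\sum_ip(x_i)=\sum_i\int_Jp(x_i+tv_i)\,\frac{2\pi\psi(t)}N\,dt.\tag{7}$$

The $2N$ segments making up the sets $x_i+Jv_i$ are at distance at least 12 from each other and from $\Gamma$. Complete each one to a smooth closed convex plane curve of curvature at most 1 and length $O(R)$, staying within distance 5 of the segment. Let $M_0$ be the union of these curves, and let $M_1=M_0\cup\Gamma$. Both have reach at least 1 and length at most $V$, and lie in the ball of radius $2R$.

Let $\mu_1$ be uniform on $M_1$. To define $\mu_0$, add the density $2\pi\psi/N$ to arc length along the segments of $M_0$, and normalize. By (6) this perturbation tends uniformly to zero as $V\to\infty$, so $\mu_0$ is admissible. By (7) the two measures have the same moments through degree $m$. Lemma 2.1 applies with
$$\theta=\frac{4eR^2}{\sigma^2(m+1)}\le\frac{4000eR}u<\frac12 .$$
It gives the lower bound $2^{(m+1)/2}/5\ge V^{c(1+u)}$.

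If $10^{-5}u<24$, construct the curves with $R=24$ and use the uniform measure on each of $M_0$ and $M_1$. These are within total variation distance $1/N$, so $N/3$ samples are needed. This suffices because $u$ is bounded.

For $d\ge2$, multiply both examples by the unit sphere $S^{d-1}\subset\mathbb R^d$. The reach is still at least 1, the volume is $O(NR)\le V$, and the new coordinates carry no information. This proves Theorem 1.2. ∎

### 2.3 Reconstruction

Put $h=\lceil\log V+12d\rceil+10$ and $\epsilon=10^{-4}$. By (1), every subset of $S$ has an $\eta$-net of at most $V(2/\eta)^d$ of its own points, for $\eta\le1$. In particular there are $\epsilon$-nets of size at most $e^h$. Also, $\epsilon$-balls centered on $S$ have mass at least $e^{-h}$.

By adding noise we may assume $\sigma^2h\ge1$. Call a computation *cheap* if it uses $k^{O(1)}e^{O(\sigma^2h^2)}$ samples and operations. We always estimate expectations by medians of averages of fresh samples. The failure probability of each estimate can thus be made as small as required at logarithmic cost, and we assume below that all estimates succeed.

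**Proposition 2.3** *From a set $A$ of at most $e^h$ points within Hausdorff distance 1 of $S$, one can cheaply find a set of at most $e^h$ points within Hausdorff distance $1/2$ of $S$.*

Theorem 1.3 follows by iteration. Start with $A=\{0\}$ and unit of length $2^{\lceil\log_2D\rceil}$, and halve the unit at each step. Measuring in a unit greater than 1 preserves (1) and decreases the noise. In terms of the original $\sigma$, each step therefore costs $k^{O(1)}e^{O(h+\sigma^2h^2)}$, which gives (2).

#### 2.3.1 Two Gaussian estimates

Let $\zeta=Z+iZ'$, with $Z,Z'$ independent standard Gaussian vectors. Inner products are extended bilinearly to complex vectors. The first estimate is the usual integral representation of Hermite polynomials, in a form that does not involve $k$.

**Lemma 2.4** *For a real tensor $T$ of order $j$, we have $\mathbb E|\langle T,\zeta^{\otimes j}\rangle|^2\le2^jj!\,|T|^2$, and such variables of different orders are orthogonal. For $x\in\mathbb R^k$ and $\tau>0$, the variable $\langle T,(x+\tau\zeta)^{\otimes j}\rangle$ has mean $\langle T,x^{\otimes j}\rangle$ and absolute second moment at most $|T|^2(|x|+\tau\sqrt{2j})^{2j}$.*

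*Proof* Symmetrizing $T$ does not increase its norm. The first claims follow from $\mathbb E\,\zeta^\alpha\bar\zeta^\beta=2^{|\alpha|}\alpha!\,\delta_{\alpha\beta}$. For the rest, expand in powers of $\zeta$. The term of degree $l$ has $L^2$ norm at most $\binom jl|T|\,|x|^{j-l}(\tau\sqrt{2j})^l$, and has mean zero if $l>0$. ∎

**Lemma 2.5** *Let $x$ be within distance $\eta$ of a finite set $A$, and let $a$ be a point of $A$ nearest to $x+\tau Z$. For $t\ge6\eta$,*
$$\mathbb P(|a-x|>t)\le|A|\,e^{-t^2/32\tau^2}.$$

*Proof* Take $a_0\in A$ with $|a_0-x|\le\eta$. A point $a$ with $|a-x|>t$ can be preferred to $a_0$ only if the component of $\tau Z$ along $a-a_0$ is at least $(t-\eta)/2-\eta\ge t/4$. Sum the Gaussian tail bound over $A$. ∎

#### 2.3.2 Compressing tensor powers

A *feature map of degree $j$* is a map $\phi(z)=Pz^{\otimes j}$, where $P$ is a real matrix with orthonormal rows, that can be evaluated cheaply at complex points. The matrix $P$ is never written down. A *query* of degree $m$ and tolerance $\delta$ to a measure $\nu$ names two feature maps of degree at most $m$. Its answer approximates $\int\phi\,\phi'^{\top}d\nu$ to within $\delta$ in operator norm.

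The recursion in the next lemma is that of [2, 7]. A covering estimate takes the place of their bound on the number of atoms.

**Lemma 2.6** *Fix $\kappa,\kappa'>0$, and let $h\le m=O(\sigma^2h^2)$. Suppose that $\nu$ has mass at most 1, that $\int(1+|x|)^{4m}d\nu\le e^{\kappa m}$, and that its support has $\eta$-nets of size at most $e^m\eta^{-d}$ for all $\eta\le1$. Using $m$ queries of degree $m$ and tolerance $e^{-\kappa''m}$, where $\kappa''=\kappa''(d,\kappa,\kappa')$, one can cheaply construct feature maps $\phi_j$ of degree $j$, with $e^{O(m)}$ coordinates, such that*
$$\int\big(|x|^{2j}-|\phi_j(x)|^2\big)\,d\nu\le e^{-\kappa'm}\qquad(0\le j\le m).$$

The integrand is the squared distance from $x^{\otimes j}$ to the row space of the matrix of $\phi_j$. In particular it is nonnegative.

*Proof* Put $\Lambda=e^{\kappa m}$ and $\phi_0=1$. Given $\phi_{j-1}$, let $\psi_j(z)=\phi_{j-1}(z)\otimes z$. Query $\int\psi_j\psi_j^\top d\nu$ with tolerance $\delta/2$ and symmetrize the answer. Let the rows of $U_j$ be orthonormal eigenvectors for its eigenvalues that are at least $\delta$. Set
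$$\phi_j(z)=U_j(\phi_{j-1}(z)\otimes z).\tag{8}$$
The true matrix has trace at most $\Lambda$, so $U_j$ has at most $2\Lambda/\delta$ rows.

The discarded part $r_j=(I-U_j^\top U_j)\psi_j$ has second moment matrix of norm at most $2\delta$. It is the image of $x^{\otimes j}$ under a linear contraction. If $H$ is the span of its values on an $\eta$-net, then $r_j(x)$ is within $j\eta(1+|x|)^{j-1}$ of $H$ on the support of $\nu$. Splitting $r_j$ along $H$ and $H^\perp$ gives
$$\int|r_j|^2d\nu\le2\delta e^m\eta^{-d}+m^2\eta^2\Lambda=:\omega .$$
By induction,
$$|x|^{2j}-|\phi_j(x)|^2=\sum_{i=1}^j|r_i(x)|^2|x|^{2(j-i)}\le\sum_{i=1}^j|r_i(x)|\,|x|^{2j-i}.$$
By Cauchy–Schwarz the integral of this is at most $m\sqrt{\omega\Lambda}$. Choose first $\eta$ and then $\delta$, both of the form $e^{-O(m)}$, to make it at most $e^{-\kappa'm}$. Formula (8) evaluates $\phi_j$ cheaply. ∎

#### 2.3.3 Cutting off below the noise level

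A radial cutoff involves powers $|x|^{2j}$. As tensors these have norm of order $k^{j/2}$, which is too large for Lemma 2.4. We replace them by $\langle\phi_j(x),\phi_j(x)\rangle$, whose norm does not depend on $k$. (The low rank of moment tensors is also used to remove dependence on the dimension in [3].)

**Lemma 2.7** *Fix $0<t\le2$ and $\kappa\ge1$. Let $A$ be as in Proposition 2.3, let $\ell$ be an integer with $h\le\ell\le\kappa h$, and take any point of $\mathbb R^k$ as origin. There is a function $w$ on $S$ with*
$$0\le w(x)\le\min\{1,(2t/|x|)^{2\ell}\},\qquad w(x)\ge1/4\ \text{ for }|x|\le t,$$
*such that queries to $w\mu$ of degree $\ell/2$ and tolerance $e^{-\kappa h}$ can be answered cheaply.*

*Proof* Let $g(\rho)=(\sin\rho/\rho)^2$ and
$$W=\sum_{i=\ell}^{2\ell}\binom{2\ell}ig^i(1-g)^{2\ell-i}.$$
This is the probability of at least $\ell$ successes in $2\ell$ trials of probability $g$. So $0\le W(\rho)\le\min\{1,(2/\rho)^{2\ell}\}$, and $W\ge1/2$ on $[-1,1]$. It is an even entire function of exponential type at most $4\ell$. Bernstein's derivative inequality gives $|W^{(j)}|\le(4\ell)^j$ on $\mathbb R$.

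For a large constant $C_0$, put
$$B=4\ell/t,\qquad m=\lceil C_0\sigma^2B^2\rceil,\qquad R=\sigma\sqrt m .$$
Since $\sigma^2h\ge1$,
$$C_0h\le m=O(\sigma^2h^2),\qquad R\ge6,\qquad\ell R\le BR\le m/\sqrt{C_0}.\tag{9}$$

*A rough cutoff.* From a sample $Y$ form $Y^\pm=Y\pm\sigma Z_1$, with $Z_1$ a fresh Gaussian vector. Given $X$, these are independent Gaussian vectors with mean $X$ and covariance $2\sigma^2I$. Accept the sample if the point of $A$ nearest to $Y^+$ has norm at most $2R$. Let $\chi(x)$ be the probability of acceptance given $X=x$, and write $\xi=x/R$. By Lemma 2.5 and (9), on $S$ we have
$$\chi\ge1-e^{h-m/64}\ge\tfrac12\quad(|\xi|\le1),\qquad\chi\le e^{h-m|\xi|^2/256}\le e^{-m|\xi|^2/512}\quad(|\xi|>4).$$
Let $\nu$ be the measure $\chi\mu$ in the coordinate $\xi$. Then
$$\int(1+|\xi|)^{6m}d\nu\le C_1^m,\tag{10}$$
where $C_1$ is absolute, and in particular independent of $C_0$.

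With another fresh Gaussian vector $Z_2$, put $\Xi=(Y^-+i\sqrt2\sigma Z_2)/R$. Given $X$, it is distributed as $X/R+\sqrt{2/m}\,\zeta$ and is independent of acceptance. For a unit tensor $T$ of order $j\le3m$, Lemma 2.4 and (10) show that
$$\mathbf 1_{\rm accept}\,\langle T,\Xi^{\otimes j}\rangle\tag{11}$$
is an unbiased estimator of $\int\langle T,\xi^{\otimes j}\rangle d\nu$ with variance $e^{O(m)}$. Estimating entry by entry, we can therefore cheaply answer the queries to $\nu$ made in Lemma 2.6. We obtain $\phi_0,\dots,\phi_m$ such that $E_j=|\xi|^{2j}-|\phi_j(\xi)|^2$ has integral at most $e^{-\kappa'm}$, for any constant $\kappa'$ we choose.

*The fine cutoff.* Set $w(x)=\chi(x)W(|x|/t)$. It satisfies the stated inequalities. Taylor's theorem and (9) give
$$W(|x|/t)=\sum_{j<m}c_j|\xi|^{2j}+r(\xi),\qquad\sum_j|c_j|\le e^{BR}\le e^m,\qquad|r(\xi)|\le\frac{(BR|\xi|)^{2m}}{(2m)!}\le\Big(\frac{4|\xi|^2}{C_0}\Big)^m .$$
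Define the polynomial $q(\xi)=\sum_{j<m}c_j\langle\phi_j(\xi),\phi_j(\xi)\rangle$.

Let $\phi,\phi'$ be the feature maps of a query to $w\mu$. By (9),
$$\|\phi(x)\phi'(x)^\top\|\le R^\ell(1+|\xi|)^\ell\le e^m(1+|\xi|)^m .$$
Replacing $W(|x|/t)$ by $q(\xi)$ therefore changes the queried matrix, in operator norm, by at most
$$e^m\int(1+|\xi|)^m\Big(|r|+\sum_j|c_j|E_j\Big)d\nu\le\Big(\frac{4eC_1}{C_0}\Big)^m+e^{2m}\big(C_1^me^{-\kappa'm}\big)^{1/2}.$$
Here we used (10), Cauchy–Schwarz and $0\le E_j\le(1+|\xi|)^{2m}$. For large $C_0$ and $\kappa'$ the right side is at most $e^{-\kappa h}/2$.

Each entry of the new matrix is a combination of $e^{O(m)}$ integrals, against $\nu$, of unit tensors of order at most $3m$. The coefficients are at most $e^{2m}$ in absolute value. Each integrand is a product of coordinates of feature maps, so (11) can be evaluated cheaply. We can thus estimate this matrix cheaply to within $e^{-\kappa h}/2$. ∎

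#### 2.3.4 Finding candidate points

We cannot search a ball in $\mathbb R^k$ exhaustively. Instead we approximate the posterior mean for a noise level lower than that of the data, and apply it to pure noise.

**Lemma 2.8** *Given $A$, one can cheaply produce a list of $e^{O(h)}$ points such that every point of $S$ is within $1/100$ of the list.*

*Proof* Take a point of $A$ as origin. Let $s=C_2h$, where $C_2$ is a large absolute integer, and let $n=30000s$. Apply Lemma 2.7 with $t=2$ and $\ell=2n$, and put $\nu=w\mu$. Then $\int(1+|x|)^{4n}d\nu\le5^{4n}$, whatever tolerance is chosen in that lemma. We may therefore choose the tolerance to suit Lemma 2.6, with $m=n$ and $\kappa'=4$.

Let $\phi_j=P_jx^{\otimes j}$ be the resulting feature maps. Query their means $\int\phi_jd\nu$ with tolerance $e^{-2n}$, obtaining vectors $v_j$. Put $\widehat T_j=P_j^\top v_j$. Let $\nu_0$ be the restriction of $\nu$ to $|x|\le16$, and let $T_j=\int x^{\otimes j}d\nu_0$. For $j\le n$ we have $\int_{|x|>16}|x|^jd\nu\le16^{-n}$. Hence
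$$|\widehat T_j-T_j|\le2e^{-2n}+16^{-n}\le e^{-n}.\tag{12}$$

Define
$$f(y)=\int e^{\sqrt s\langle y,x\rangle-s|x|^2/2}d\nu_0,\qquad g(y)=\int x\,e^{\sqrt s\langle y,x\rangle-s|x|^2/2}d\nu_0 .$$

*The ratio $g/f$ visits the whole piece.* Give $(X,Z)$ the measure $\nu_0\otimes\gamma$, of mass at most 1, and let $y=\sqrt sX+Z$. Then $y$ has law $f\gamma$, and $g(y)/f(y)$ is the conditional mean of $X$.

Let $a(y)$ be the point nearest to $y/\sqrt s$ in an $\epsilon$-net of the support of $\nu_0$ with at most $e^h$ points. Put $\eta=10^{-3}$. By Lemma 2.5, the event $|a(y)-X|>\eta$ has measure at most $\theta=e^{h-s\eta^2/32}$. If $\pi(y)$ is its conditional probability, then $|g/f-a(y)|\le\eta+32\pi(y)$. By Markov's inequality, $|g/f-X|\le3\eta$ outside a set of measure $(1+32/\eta)\theta$. We choose $C_2$ to make this at most $e^{-h}/8$.

Now fix $x_0\in S$ with $|x_0|\le1$. Since $\nu_0(B(x_0,\epsilon))\ge e^{-h}/4$, the set where $|g/f-x_0|\le4\eta$ has $f\gamma$-measure at least $e^{-h}/8$. So
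$$E=\{y:\ |g/f-x_0|\le4\eta,\ \ f\ge e^{-h}/16\}$$
has $f\gamma$-measure at least $e^{-h}/16$. Also $\int f^2d\gamma=\iint e^{s\langle x,x'\rangle}d\nu_0d\nu_0\le e^{256s}$. By Cauchy–Schwarz,
$$\gamma(E)\ge e^{-260s}.\tag{13}$$

*The ratio can be computed.* Let $F(z)=\int e^{\langle z,x\rangle}d\nu_0$ and $G=\nabla F$. Then $(f,g)(y)=\mathbb E_{Z'}(F,G)(\sqrt s(y+iZ'))$. Put
$$\widehat F(z)=\sum_{j\le n}\frac{\langle\widehat T_j,z^{\otimes j}\rangle}{j!},\qquad\widehat G(z)=\sum_{j<n}\frac{\widehat T_{j+1}(z^{\otimes j},\cdot)}{j!}.$$
Both can be evaluated cheaply by (8). At $z=\sqrt s\,\zeta$, Lemma 2.4, (12) and the bound $|T_j|\le16^j$ give
$$\mathbb E\,|(\widehat F,\widehat G)-(F,G)|^2\le2e^{2s-2n}+257\sum_{j\ge n}\frac{(512s)^j}{j!}\le e^{-n},\qquad\mathbb E\,|(F,G)|^2\le257e^{512s}.$$

Draw $y$ from $\gamma$. Let $(\tilde f,\tilde g)$ be the real part of the average of $(\widehat F,\widehat G)(\sqrt s(y+iZ'))$ over $e^{O(n)}\ge e^{2n}$ independent choices of $Z'$. Its mean square distance from $(f,g)(y)$ is at most $3e^{-n}$. The distance thus exceeds $e^{-n/4}$ with probability at most $3e^{-n/2}$.

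If it does not, and $y\in E$, then $|g/f|\le16$ implies
$$|\tilde g/\tilde f-g/f|\le17\cdot32\,e^{h-n/4}\le\eta .$$
By (13), the candidate $\tilde g/\tilde f$ is within $5\eta$ of $x_0$ with probability at least $e^{-261s}$. (Trials with $\tilde f=0$ are discarded.)

Repeat this $\lceil e^{262s}\rceil$ times about each point of $A$, with a further logarithmic factor to reduce the failure probability. By a union bound, every point of a fixed $\epsilon$-net of $S$ is then within $5\eta$ of a candidate. Since $5\eta+\epsilon<1/100$, the lemma follows. ∎

#### 2.3.5 Completion of the proofs

*Proof of Proposition 2.3* Take each candidate from Lemma 2.8 in turn as origin. Apply Lemma 2.7 with $t=1/20$ and $\ell=2h$, and estimate $\int w\,d\mu$ to within $e^{-2h}$. If the candidate is within $1/100$ of $S$, this integral is at least $e^{-h}/4$. If it is farther than $1/5$ from $S$, the integral is at most $16^{-h}$.

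Keep the candidates whose estimate exceeds $e^{-h}/8$. Let $A'$ be a maximal $0.45$-separated subset of them. Every point of $A'$ is within $1/5$ of $S$, and every point of $S$ is within $0.46$ of $A'$. Nearest points of $S$ to distinct points of $A'$ are at least $0.05$ apart, so (1) gives $|A'|\le40^dV\le e^h$. ∎

*Proof of Corollary 1.4* We use two facts from [9] about a closed submanifold of reach at least 1 and dimension at most $d$. First, $\operatorname{vol}(M\cap B(x,r))\ge c_dr^d$ for $x\in M$ and $r\le1$ (Lemma 5.3 there). Second, if a finite set is at Hausdorff distance less than $1/10$ from $M$, then the union of the balls of radius $1/2$ about its points deformation retracts to $M$ (Proposition 7.1 there).

By the first fact, Theorem 1.3 applies after dilating by 20 and multiplying $V$ by a constant. By the second, it yields $O(V)$ balls whose union deformation retracts to $M$. The $(d+1)$-skeleton of their nerve, and hence the homology of $M$, can be computed in polynomial time. The dimension of $M$ is the top degree in which its mod 2 homology is nonzero. ∎

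## 3 Remarks

(1) The familiar small noise condition $\sigma\sqrt k\lesssim1$ asks that the samples lie near the manifold. Corollary 1.5 shows that the condition relevant to complexity is $\sigma\sqrt{\log V}\lesssim1$. This supports the advice in [13] to look at the volume first. For a $k$ polynomial in $V$, the samples may be a power of $V$ away from the manifold while inference remains polynomial.

(2) Theorem 1.3 applies equally to singular spaces. For any measure satisfying (1), it approximates the distance function to the support, and hence the persistent homology of that function, to within 1.

(3) The bounds for dimension do not quite meet. At fixed $\sigma$, the logarithm of the sample complexity lies between constant multiples of $(\log V/\log\log V)^2$ and $(\log V)^2$. The star of Sect. 2.2 hides only one small piece, whereas dimension can be read from any piece. Dimension may therefore be slightly easier than homology.

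(4) The lower bounds use disconnected manifolds and densities that are close to uniform but not constant. We have not proved them for connected manifolds with exactly uniform sampling. The algorithm covers that case too.

(5) The constants in the algorithm are far too large for practical use. It also relies on the noise being isotropic and Gaussian with known variance. We do not know how far that assumption can be weakened.
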